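# A Doubly Exponential Gap Between Active Corners and Smooth Cylindrical Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact collision test for a polygonal vehicle can be built from its corners, or derived by cylindrical algebraic decomposition (CAD). We compare the two approaches for a convex polygon translating along the graph of a polynomial of degree at most $d$ with symbolic coefficients. Call a cylindrical decomposition *smooth* if its sections over open cells are $C^1$, as they are in the standard CAD algorithms. For every polygon and all linear coordinates on the parameter space, a smooth decomposition adapted to the safe set needs $2^{2^{d/6-O(\log d)}}$ cells. For $d\ge4$ and $n\ge 3d^2$, the worst case over polygons with at most $n$ corners is $n^{\Theta(2^d)}$ cells, even under the best variable order. The active corner test examines at most $nd$ corners and transition points. Smoothness cannot be dropped: with continuous sections and a suitable order, three open cells suffice.

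## I. Introduction

A safety argument for an aircraft or a robot often ends with a geometric question: does the vehicle, following its plan, ever touch a given obstacle? Let the vehicle be a convex polygon $P$ that translates along $y=f(x)$. An obstacle at $(x_O,y_O)$ is safe exactly when
$$\forall x,\quad (x_O,y_O)\notin (x,f(x))+P. \tag{1}$$
A runtime monitor needs an equivalent test without the quantifier, preferably with the parameters of $f$ left symbolic.

Kheterpal, Tang and Jeannin [1] obtain such a test from the *active corners* of $P$ and from the *transition points*, where the trajectory is parallel to a side. They compare it experimentally with quantifier elimination by CAD [2]. Their method wins on non-polynomial examples, while CAD does well on their piecewise polynomial example. They attribute the failures of CAD to its doubly exponential worst case.

The known lower bounds [3]–[5] do not apply to (1). They rest on deeply alternating formulas, or on polynomials designed to be hard. Formula (1) has a single quantifier, and for a fixed obstacle the safe polynomials form just two convex sets. One might therefore hope that a better variable order or projection operator would make CAD efficient here.

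In this paper, we determine how far the advantage over CAD can be pushed. For polynomial trajectories with symbolic coefficients, every smooth cylindrical decomposition adapted to the safe set is doubly exponential in the degree. This holds for every convex polygon and all linear coordinates (Theorem 1). We also construct polygons for which the bound matches the cost of CAD, up to a constant factor in the logarithm of the number of cells (Theorem 2). The lower bounds depend only on the safe set, so rewriting the input does not avoid them. They count cells, and do not bound the length of a formula obtained by merging cells afterwards.

## II. Overview

### A. Trajectory and Vehicle

Throughout, $f(x)=c_0+c_1x+\dots+c_dx^d$ with $d\ge1$, and $P$ is a convex $n$-gon with nonempty interior. The *safe set* $S$ consists of the parameters $(c_0,\dots,c_d,x_O,y_O)$ that satisfy (1). We also allow $P=[-w,w]\times[-h,h]$ with $w,h>0$ as two further parameters.

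### B. Explicit Formulation

Fix $P$, and let $L$ and $U$ be the minimum and maximum of $f(x_O-\Delta x)+\Delta y$ over $(\Delta x,\Delta y)\in P$. Since $P$ is connected, a collision occurs exactly when
$$L\le y_O\le U. \tag{2}$$
Each extremum is attained at a corner, or at a point of a side where $f'$ equals the slope of that side. A side contributes at most $d-1$ such points, unless $f'$ is constant and its corners suffice. So there are at most $nd$ candidates. This is the active corner principle of [1]. The count treats transition points as named algebraic functions of the coefficients; they need not be expressible by radicals.

The functions $L<U$ are continuous in the remaining parameters. Hence (2) is already a cylindrical decomposition, with three open cells. Its sections have kinks where two candidates tie.

### C. The Cost of Removing Kinks

A smooth decomposition must cut along these kinks. After two projections, the cuts include hypersurfaces that cross one another. Every crossing then forces a cut in the next projection.

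For example, take the hyperplanes $\xi_1+s\xi_2+s^2\xi_3+s^3\xi_4=0$ for $s=0,1,2,4$. Eliminate $\xi_1$ from the pairs $(0,1)$, $(0,2)$, $(1,4)$ and $(2,4)$. Then eliminate $\xi_2$ between one of the first two results and one of the last two. This gives $\xi_3+F\xi_4=0$ with
$$F=5,\quad 27/5,\quad 17/3,\quad 6.$$
The choice between $s=1$ and $s=2$ has been made twice, independently. We show that after $j$ projections it can be made $\binom{j}{\lfloor j/2\rfloor}$ times, with all results distinct, starting from only $j+2$ hyperplanes.

## III. Bounds

### A. Preliminaries

We list coordinates $\theta_1,\dots,\theta_N$ in the order in which they are projected away. A *cylindrical decomposition* $\mathcal D$ of $\mathbb R^N$ is defined recursively, starting from the single cell $\mathbb R^0$. It consists of a cylindrical decomposition in $\theta_2,\dots,\theta_N$ and, on each cell $C$ of that decomposition, finitely many continuous functions $\gamma_1<\dots<\gamma_k$, called *sections*. Its cells are the graphs $\theta_1=\gamma_i$ and the bands into which they divide $\mathbb R\times C$.

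We write $|\mathcal D|$ for the number of open cells. The decomposition is *adapted* to $S$ if each open cell lies in $S$ or is disjoint from it. It is *smooth* if, at every level, the sections over open cells are $C^1$.

In Collins' algorithm [2], sections over open cells are polynomial roots of constant multiplicity, so they are analytic. The same conclusion holds for partial CAD [6] and for Lazard's projection [7]. Applied to (1), these algorithms induce a smooth decomposition of the parameter space that is adapted to $S$.

### B. Statements

Put $\mu_j=\binom{j}{\lfloor j/2\rfloor}\ge 2^j/(j+1)$.

**Theorem 1.** *Let the vehicle be any fixed convex polygon, or a rectangle with symbolic dimensions. Let $\mathcal D$ be a cylindrical decomposition of the parameter space, in any linear coordinates.*

*(a) If $d\ge12$ and $\mathcal D$ is smooth and adapted to $S$, then $|\mathcal D|>2^{\mu_{\lfloor d/6\rfloor-2}}$.*

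*(b) If $d\ge4$ and all polynomials of some quantifier-free formula for $S$ have constant sign on each open cell, then $|\mathcal D|>2^{\mu_{\lfloor d/2\rfloor-2}}$. Smoothness is not needed here.*

**Theorem 2.** *Let $d\ge4$.*

*(a) For each integer $M\ge2$ there is a convex polygon with $3M(d-3)$ rational corners such that, for every order of $c_0,\dots,c_d,x_O,y_O$, every smooth decomposition adapted to $S$ has $|\mathcal D|>M^{2^{d-4}}$.*

*(b) For every convex $n$-gon with rational corners and every order, some smooth CAD adapted to $S$ has at most $(2n(d+1)+1)^{2^{d+4}}$ cells.*

For $n\ge3d^2$, take $M=\lfloor n/(3(d-3))\rfloor\ge\sqrt{n/3}$. The worst case over rational polygons with at most $n$ corners, under the best order, is then $n^{\Theta(2^d)}$.

## IV. Proof of the Bounds

### A. Proof Preliminaries

Call an invertible affine map *triangular* if its linear part preserves the span of the first $l$ coordinate vectors for every $l$. Pulling a decomposition back by such a map preserves cylindricity, smoothness and the number of cells.

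At *level* $l$, the decomposition $\mathcal D$ induces a decomposition in $\theta_{l+1},\dots,\theta_N$. Let $Z_l$ be the complement of its open cells. Over an open cell of level $l+1$, the set $Z_l$ is exactly the union of the graphs of the sections. We obtain three facts:

- Each $Z_l$ is closed and nowhere dense.
- If $\mathcal D$ is adapted to $S$, then $\partial S\subseteq Z_0$.
- If $Z_l$ contains a segment parallel to the $\theta_{l+1}$-axis, the projection of that segment lies in $Z_{l+1}$.

Some coordinates will play no role, and we skip them as follows. Mark $q$ coordinates as *essential* and call them $\xi_1,\dots,\xi_q$, in order. Write $\zeta$ for the coordinates after $\xi_q$, and call the other unmarked coordinates *idle*. Let $X_i$ be the space with coordinates $(\xi_{i+1},\dots,\xi_q,\zeta)$.

For $0\le i<q$, let $l$ be the level whose first coordinate is $\xi_{i+1}$. Define $W_i\subseteq X_i$ as the set of points that lie in $Z_l$ for all values in $(-1,1)$ of the idle coordinates after $\xi_{i+1}$. Without idle coordinates, $W_i=Z_i$. By the third fact, a point of $X_0$ belongs to $W_0$ whenever it lies in $Z_0$ for all idle values in $(-1,1)$.

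**Lemma 1.** *In (a) and (b), let $i+1<q$, and let $\varphi,\psi$ be continuous near $y\in X_{i+1}$ with $\varphi(y)=\psi(y)$.*

*(a) Suppose $y$ is a limit of points $y'$ for which $(\varphi(y'),y')$ and $(\psi(y'),y')$ are distinct points of $W_i$. Then $y\in W_{i+1}$.*

*(b) Suppose $\mathcal D$ is smooth, and $\varphi,\psi$ are $C^1$ with different gradients at $y$. Suppose $W_i$ contains the graph of each over some open set whose closure contains $y$. Then $y\in W_{i+1}$.*

*(c) Suppose $W_i$ contains the graphs of $K$ continuous functions on an open set, and they take $K$ different values at some point. Then $|\mathcal D|>K$.*

*Proof.* Let $l$ be as above. For (a) and (b), fix values $\iota$ in $(-1,1)$ of the idle coordinates after $\xi_{i+1}$. Suppose that $(y,\iota)$ lies in an open cell of level $l+1$.

Since $Z_l$ is closed, it contains $(\varphi(y),y,\iota)$. Near that point it is the graph of a single section $\gamma$. In (a), this gives $\varphi(y')=\gamma(y',\iota)=\psi(y')$ for $y'$ near $y$, a contradiction. In (b), each of $\varphi,\psi$ agrees with $\gamma(\cdot,\iota)$ on an open set accumulating at $y$. Their gradients at $y$ then agree, again a contradiction.

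Thus $(y,\iota)\in Z_{l+1}$ for all $\iota$. The third fact removes the idle coordinates that precede $\xi_{i+2}$, giving $y\in W_{i+1}$.

For (c), the values are distinct on an open set. Its product with the idle cube meets an open cell of level $l+1$. That cell carries at least $K$ sections and $K+1$ open bands, and each band has an open cell of $\mathcal D$ above it. ∎

### B. Forced Vectors

We work with a sequence of decompositions $\mathcal D_\kappa$, all with the same marking of coordinates. Convergence of functions will mean uniform $C^1$ convergence on a neighborhood independent of $\kappa$.

We use the following form of the implicit function theorem. Suppose $g_\kappa(t,y)$ converges near $(\lambda(y_0),y_0)$ to $c\,(t-\lambda(y))$, where $\lambda$ is affine and $c\ne0$. Then, in a fixed smaller box and for large $\kappa$, the function $g_\kappa$ is strictly monotone in $t$. Its zero set there is the graph of a $C^1$ function converging to $\lambda$.

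A vector $v=(1,v_2,\dots,v_{q-i})$ is *forced at stage $i$* if there are functions $\varphi_\kappa$ near the origin of $X_{i+1}$ such that
$$\varphi_\kappa\to-(v_2\xi_{i+2}+\dots+v_{q-i}\xi_q)$$
and the graph of $\varphi_\kappa$ lies in the set $W_i$ of $\mathcal D_\kappa$ for all large $\kappa$.

For vectors $v,v'$ of equal length with first entry $1$ and with $v_2\ne v_2'$, define
$$v*v'=\frac{(v_2'-v_2,\ v_3'-v_3,\ \dots)}{v_2'-v_2}.$$
This vector is one entry shorter, and again begins with $1$. We call $v_2'-v_2$ the *pivot*.

Label the leaves of a complete binary tree with vectors, allowing repetitions, and apply $*$ at each internal node. The labeled tree is *regular* if all pivots are nonzero. Its *value* is the vector at the root.

**Lemma 2.** *Suppose vectors forced at one stage label $K$ regular trees of the same depth with distinct values. Then $|\mathcal D_\kappa|>K$ for large $\kappa$.*

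*Proof.* Let $v,v'$ be forced at stage $i$ by $\varphi_\kappa,\varphi'_\kappa$, and put $v''=v*v'$. Then
$$\varphi_\kappa-\varphi_\kappa'\to(v_2'-v_2)(\xi_{i+2}+v''_2\xi_{i+3}+\cdots).$$
The zero set of this difference is a graph, and each of its points is a limit of points where $\varphi_\kappa\neq\varphi'_\kappa$. By Lemma 1(a), $v''$ is forced at stage $i+1$.

By induction, all $K$ values are forced at a common stage. The associated linear functions are distinct, so they take $K$ different values at some point near the origin. The approximating functions do too, for large $\kappa$. Apply Lemma 1(c). ∎

### C. Counting Trees

Let $\nu(s)=(1,s,s^2,\dots)$, and let $H_k$ be the complete homogeneous symmetric polynomial of degree $k$. We write $\nu(s_a,\dots,s_b)$ for the vector $(1,H_1,H_2,\dots)$ evaluated at $s_a,\dots,s_b$. The recurrence for divided differences of monomials says that
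$$\nu(s_a,\dots,s_{b-1})*\nu(s_{a+1},\dots,s_b)=\nu(s_a,\dots,s_b), \tag{3}$$
with pivot $s_b-s_a$.

Given $j\ge0$ and positive integers $M_0,\dots,M_j$, put
$$r=\sum_{i=0}^jM_i,\qquad K=\prod_{i=0}^j M_i^{\binom ji}. \tag{4}$$

**Lemma 3.** *There are $r$ distinct rationals $\sigma$ such that the vectors $\nu(\sigma)$, of any fixed length at least $j+2$, label $K$ regular trees of depth $j$ with distinct values.*

*Proof.* Deleting final entries commutes with $*$, so we may assume that the length is $j+2$. The value of a tree is then $(1,F)$ for a scalar $F$.

Assign the integer interval $[0,j]$ to the root. Give a node $[a,b]$ the children $[a,b-1]$ and $[a+1,b]$. A leaf $\omega$ corresponds to a chain
$$\{i\}=I_0\subset I_1\subset\dots\subset I_j=[0,j].$$
We call $i$ its *position*. There are $\binom ji$ leaves of position $i$.

Take $s_0<\dots<s_j$, and label each leaf of position $i$ by $\nu(s_i)$. By (3), this tree is regular, and the pivot at $I=[a,b]$ is $|I|:=s_b-s_a$. Define
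$$\rho_\omega=\prod_{l=1}^j\frac1{|I_l|},\qquad \pi(t)=\prod_{a=0}^j(t-s_a).$$

*Step 1: varying one leaf.* Vary the parameter of the single leaf $\omega$, of position $i$. We claim that the derivative of $F$ is
$$\dot F=\pm\,\pi'(s_i)\,\rho_\omega, \tag{5}$$
with a sign that depends only on $\omega$.

Pad the vector at each node with leading zeros, to length $j+2$. Every internal vector is then the difference of its children divided by its pivot. In particular, all unperturbed vectors lie in $V=\operatorname{span}(\nu(s_0),\dots,\nu(s_j))$.

Let $N_l$ be the padded vector at the ancestor $I_l$ of $\omega$. Differentiating the pivot contributes only a multiple of $N_l$. Therefore
$$\dot N_l\equiv\pm\dot N_{l-1}/|I_l|\pmod V,$$
and so $\dot N_j\equiv\pm\rho_\omega\,\nu'(s_i)\pmod V$. On the other hand, $\dot N_j=(0,\dots,0,\dot F)$.

Take the inner product with the coefficient vector of the monic polynomial $\pi$. This kills $V$, sends $\nu'(s_i)$ to $\pi'(s_i)$, and sends $\dot N_j$ to $\dot F$. This proves (5).

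*Step 2: independence.* For fixed $i$, the rational functions $\rho_\omega$ of position $i$ are linearly independent over $\mathbb R$. We prove this for any root interval $[a,b]\ni i$, by induction on $b-a$.

If $i=a$ or $i=b$, there is only one chain. Otherwise, multiply a linear relation by $s_b-s_a$. The terms from chains through $[a,b-1]$ no longer involve $s_b$. The terms from chains through $[a+1,b]$ contain the factor $1/(s_b-s_{a+1})$, and tend to zero as $s_b\to\infty$. The first group therefore sums to zero by itself, and so does the second. By induction, all coefficients vanish.

*Step 3: varying all leaves.* Introduce variables $\tau_{i,k}$ for $1\le k\le M_i$. Let $\alpha$ choose an index $\alpha(\omega)\le M_i$ for each leaf $\omega$ of position $i$, and label that leaf by $\nu(s_i+\varepsilon\tau_{i,\alpha(\omega)})$. There are $K$ choices of $\alpha$. All these trees are regular for small $\varepsilon$, and (5) gives
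$$F_\alpha=F_0+\varepsilon\sum_\omega\pm\,\pi'(s_{i(\omega)})\,\rho_\omega\,\tau_{i(\omega),\alpha(\omega)}+O(\varepsilon^2),$$
where $i(\omega)$ is the position of $\omega$.

By Step 2, the coefficient of $\tau_{i,k}$ in this sum determines which leaves of position $i$ received the index $k$. The $K$ sums are thus distinct rational functions of $(s,\tau)$. Choose rational $s$ and distinct rational $\tau_{i,k}$ at which they take distinct values. Then choose a small rational $\varepsilon>0$, and use the numbers $\sigma=s_i+\varepsilon\tau_{i,k}$. ∎

### D. From Kinks to Crossings

Lemma 2 needs hypersurfaces that pass through one another, whereas the faces of a convex set stop where they meet. The next lemma bridges this gap, using three faces for each hypersurface.

**Lemma 4.** *Let $q\ge j+4$, and let $r,K$ be as in (4). There are rationals $s_1<\dots<s_{3r}$ and $\beta_1,\dots,\beta_{3r}$, and a number $R>1$, with the following property.*

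*Suppose each $\mathcal D_\kappa$ is smooth and adapted to a set that equals $\{g^\kappa_a>0\text{ for all }a\}$ inside $(-R,R)^N$. Suppose the $g_a^\kappa$ do not depend on the idle coordinates, and converge on this cube to*
$$g_a=\beta_a+\xi_1+s_a\xi_2+\dots+s_a^{q-1}\xi_q. \tag{6}$$
*Then $|\mathcal D_\kappa|>K$ for large $\kappa$.*

*Proof.* Take the $r$ numbers $\sigma$ of Lemma 3, for length $q-2$. As $\delta\to0$,
$$\nu(\sigma-\delta,\sigma,\sigma+\delta)\to\Big(\tbinom{k+2}{2}\sigma^k\Big)_{k\ge0}.$$
The limit is $\nu(\sigma)$ with its entries rescaled by fixed positive constants. Such a rescaling preserves regularity and distinctness of values, and both are open conditions. Hence, for a small rational $\delta>0$, the vectors $\nu(\sigma-\delta,\sigma,\sigma+\delta)$ also label $K$ regular trees with distinct values. We take $\delta$ smaller than half of every gap between the $\sigma$.

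Let the $s_a$ be the numbers $\sigma-\delta,\sigma,\sigma+\delta$. For $s_a$ in the triple of $\sigma$, put $\beta_a=2\sigma s_a-\sigma^2$. Choose $R$ so that the cube contains all the points
$$p_\sigma=(\sigma^2,-2\sigma,0,\dots,0)\in X_0.$$
If $s_a$ belongs to the triple of $\sigma'$, then
$$g_a(p_\sigma)=(s_a-\sigma)^2-(s_a-\sigma')^2.$$
This is zero for $\sigma'=\sigma$ and positive otherwise.

Fix $\sigma$, and renumber its triple as $s_1<s_2<s_3$. We omit $\kappa$ from the notation. Near $p_\sigma$, for large $\kappa$, only these three constraints matter. The set has the form
$$\xi_1>\max(\varphi_1,\varphi_2,\varphi_3),\qquad \varphi_a\to-(\beta_a+s_a\xi_2+s_a^2\xi_3+\cdots).$$
So $W_0$ contains the graph of this maximum.

The differences $\varphi_1-\varphi_2$ and $\varphi_2-\varphi_3$ are increasing in $\xi_2$, with positive derivative. Their zero sets are graphs $\xi_2=\psi_1$ and $\xi_2=\psi_2$, where
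$$\psi_a\to-\big(2\sigma+H_1(s_a,s_{a+1})\xi_3+H_2(s_a,s_{a+1})\xi_4+\cdots\big).$$

Consider a point $y'\in X_2$ with $\psi_1(y')>\psi_2(y')$. At $(\psi_1(y'),y')$ we have $\varphi_1=\varphi_2>\varphi_3$. At $(\psi_2(y'),y')$ we have $\varphi_2=\varphi_3>\var_1$, where $\var_1$ denotes $\varphi_1$. At each point, the two tied functions have different gradients, and each is the strict maximum on one side. By Lemma 1(b), both points lie in $W_1$.

Finally, (3) gives
$$\psi_1-\psi_2\to(s_3-s_1)\big(\xi_3+H_1(s_1,s_2,s_3)\xi_4+\cdots\big).$$
Each zero of $\psi_1-\psi_2$ is a limit of points where it is positive, so it lies in $W_2$ by Lemma 1(a). Thus $\nu(s_1,s_2,s_3)$ is forced at stage $2$. This holds for every $\sigma$, and Lemma 2 completes the proof. ∎

### E. Rescaling

We next show that a wide class of coordinate systems looks like (6) at a small scale.

Let $\Phi$ be a polynomial map from the parameter space to univariate polynomials, and let $z$ be a point. Suppose that, after a triangular change of basis, two conditions hold:

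- $\Phi$ is invariant under translation along each idle basis vector.
- The derivatives $u_1,\dots,u_q$ of $\Phi$ at $z$ along the essential basis vectors are linearly independent polynomials.

Each Wronskian of $u_1,\dots,u_i$ is then a nonzero polynomial. Choose $t_0$ where none of them vanishes, which excludes only finitely many points. Subtracting earlier essential basis vectors from later ones, and rescaling, we arrange that
$$u_i(t)=(t-t_0)^{i-1}+O\big((t-t_0)^i\big).$$

Define a triangular linear map $\Lambda_\varepsilon$ as follows. It sends the unit vector of $\xi_i$ to $\varepsilon^{1-i}$ times the corresponding basis vector. It sends every other unit vector to $\varepsilon$ times its basis vector. For fixed $s$, as $\varepsilon\to0$,
$$\big(D\Phi_z\,\Lambda_\varepsilon y\big)(t_0+\varepsilon s)\to\xi_1+s\xi_2+\dots+s^{q-1}\xi_q \tag{7}$$
as linear functions of $y$.

### F. Proof of Theorem 1

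A collision occurs exactly when the graph of $f$ meets the polygon $(x_O,y_O)-P$. Choose a non-vertical side of its upper boundary, lying on the line $y=\ell_\theta(x)$. The coefficients of $\ell_\theta$ are affine in the parameters $\theta$. Hence
$$\Phi(\theta)=f-\ell_\theta$$
is an affine map onto the polynomials of degree at most $d$. Write $\Phi'$ for its linear part.

In the given coordinates, mark a basis vector as essential if its image under $\Phi'$ is independent of the earlier images. There are $q=d+1$ such vectors. A triangular change puts every other basis vector in $\ker\Phi'$.

Fix numerical values for the obstacle and for any symbolic dimensions. Apply Section IV-E with $t_0$ interior to the $x$-range of the chosen side.

*Local form of the safe set.* Let $s_1,\dots,s_m$ be distinct, with $2m\le d$, and put $t_a=t_0+\varepsilon s_a$ for small $\varepsilon$. Choose the trajectory so that the resulting parameter point $z$ satisfies
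$$\Phi(z)=\prod_{a=1}^m(x-t_a)^2. \tag{8}$$
Take small disjoint closed intervals around the $t_a$, inside the range of the side. Let $G_a(\theta)$ be the minimum of $\Phi(\theta)$ on the $a$-th interval.

At $z$ this minimum is nondegenerate. So $G_a$ is analytic near $z$, depends only on $\Phi(\theta)$, and satisfies
$$G_a(z)=0,\qquad dG_a(z)\,v=(\Phi'v)(t_a).$$

For $\theta$ near $z$, the polynomial $\Phi(\theta)$ is positive at the ends of these intervals, and on the rest of the $x$-range of the polygon. If all $G_a(\theta)>0$, the graph passes above the polygon. If some $G_a(\theta)\le0$, the graph meets the chosen side. Thus, near $z$,
$$S=\{G_1>0,\dots,G_m>0\}.$$

Given numbers $\beta_a$, choose $v$ by interpolation so that $(\Phi'v)(t_a)=\beta_a$. Put
$$A(y)=z+\eta\,(v+\Lambda_\varepsilon y).$$
For fixed $\varepsilon$ and $\eta\to0$, the functions $\eta^{-1}G_a\circ A$ converge on any fixed cube to $\beta_a+(\Phi'\Lambda_\varepsilon y)(t_a)$.

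Choose $\varepsilon_\kappa\to0$, and then each $\eta_\kappa$ small enough. By (7), these functions converge to (6), and they do not depend on the idle coordinates. Let $\mathcal D_\kappa$ be the pullback of $\mathcal D$ by the corresponding map $A$. Then $|\mathcal D_\kappa|=|\mathcal D|$.

*Part (a).* Put $j=\lfloor d/6\rfloor-2$. Let $M_{\lfloor j/2\rfloor}=2$, and let all other $M_i$ be $1$. Then $r=j+2$ and $K=2^{\mu_j}$. Use the $m=3r\le d/2$ pairs $(s_a,\beta_a)$ of Lemma 4. That lemma gives $|\mathcal D|>K$.

*Part (b).* Put $j=\lfloor d/2\rfloor-2$, and choose the $M_i$ in the same way. Let the $s_a$ be the $m=j+2$ numbers of Lemma 3, and let $\beta_a=0$.

Let $\Pi$ be the product of the nonzero polynomials in the formula. It vanishes on $\partial S$ near $z$. It has no zero in an open cell, since sign invariance would then make it vanish identically.

The differentials $dG_a(z)$ are independent, so the $G_a$ belong to an analytic coordinate system near $z$. The polynomial $\Pi$ vanishes on $\{G_a=0,\ G_b>0\text{ for }b\ne a\}$. By analyticity, it vanishes on the whole hypersurface $G_a=0$ near $z$.

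These hypersurfaces therefore lie in $Z_0$, and each $\nu(s_a)$ is forced at stage $0$. Lemmas 2 and 3 give $|\mathcal D|>2^{\mu_j}$. ∎

### G. Proof of Theorem 2

*Part (a).* Each tangency in (8) used up two degrees of the trajectory. Contacts at corners have no such cost, because a single concave curve can pass through arbitrarily many corners.

Put $q=d$, $j=d-4$ and $M_0=\dots=M_j=M$. Then $r=M(d-3)$ and $K=M^{2^{d-4}}$. Take $s_a$, $\beta_a$ and $R$ from Lemma 4. Define
$$\Phi(\theta)(t)=f(x_O+t)-y_O.$$
A collision occurs exactly when the graph of $\Phi(\theta)$ meets $-P$. Let $z$ be given by $x_O=y_O=0$ and the trajectory $f_*(t)=-(1+t)^d$, which is strictly concave on $[0,1]$.

Fix a variable order. Increasing $c_0$ and $y_O$ together leaves $\Phi$ unchanged. Replace the basis vector of the later of these two variables by that direction. Among the other $d+2$ variables, mark the first $d$ as essential.

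Up to sign, the derivatives of $\Phi$ at $z$ along those $d+2$ variables are $1,t,\dots,t^d$ and $f_*'$. The only linear relation among them involves all $d+1$ of the polynomials $1,t,\dots,t^{d-1},f_*'$. Any $d$ of them are therefore independent, and Section IV-E applies. Since there are finitely many orders, one rational $t_0\in(0,1)$ works for all of them.

For small rational $\varepsilon>0$ and a much smaller rational $\eta>0$, put
$$t_a=t_0+\varepsilon s_a,\qquad b_a=f_*(t_a)-\eta\beta_a,\qquad P=-\operatorname{conv}\{(t_a,b_a)\}.$$
By strict concavity, all $3r$ points are corners of the upper boundary of $-P$. Its lower boundary is the chord from the first point to the last.

Let $A(y)=z+\eta\Lambda_\varepsilon y$, and let $\theta=A(y)$ with $y\in(-R,R)^N$. For small $\eta$, the function $\Phi(\theta)$ is concave on $[0,1]$ and lies above that chord at $t_2$. Its graph can therefore miss $-P$ only by passing above it. By concavity, this happens exactly when
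$$G_a(\theta):=\Phi(\theta)(t_a)-b_a>0\quad\text{for all }a.$$

As $\eta\to0$, the functions $\eta^{-1}G_a\circ A$ converge to $\beta_a+(D\Phi_z\Lambda_\varepsilon y)(t_a)$. Choose $\varepsilon_\kappa\to0$, and then $\eta_\kappa$ small enough for every order. This defines polygons $P_\kappa$ that do not depend on the order, and by (7) the rescaled constraints converge to (6).

For each order, take a smooth decomposition adapted to the safe set of $P_\kappa$ with the fewest open cells; one exists by part (b). Lemma 4, applied to its pullback by $A$, shows that it has more than $K$ open cells for large $\kappa$. One sufficiently large $\kappa$ serves all orders.

*Part (b).* This is the usual degree count, which we include for completeness. Lazard's algorithm, proved correct in [7], produces a sign-invariant CAD with analytic sections for any finite set of rational polynomials. It projects using contents, leading and trailing coefficients, discriminants and pairwise resultants of an irreducible basis. The number of sections over a cell is at most the sum of the degrees of that basis.

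If the total degrees at one level sum to at most $D$, those at the next level sum to at most $2D^2$. The bound $2D+1$ on the number of cells over a cell is therefore at most squared at each step. In $v$ variables, there are at most $(2D+1)^{2^v}$ cells.

Formula (1) uses $n$ polynomials of total degree at most $d+1$, in $v=d+4$ variables. Project $x$ first, and take the induced decomposition of the parameter space. ∎

## V. Applications and Evaluation

### A. Comparison with Active Corners

The table gives instances of Theorem 2(a) with $M=2$. The entries are proved bounds for the polygons constructed above, and hold for every variable order.

| Degree $d$ | Corners | Candidates in (2), at most | Open cells of a smooth decomposition |
|---|---|---|---|
| 8 | 30 | 240 | more than $2^{16}$ |
| 10 | 42 | 420 | more than $2^{64}$ |
| 12 | 54 | 648 | more than $2^{256}$ |

These bounds concern growing degree. They are consistent with the good performance of CAD on the quadratic aircraft maneuvers in [1].

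### B. Positive Polynomials and Discriminants

Describing the polynomials that are positive on $\mathbb R$ is a classical test for quantifier elimination [8].

**Corollary 3.** *Let $d\ge12$ be even, and use any linear coordinates on the polynomials of degree at most $d$. Every smooth decomposition adapted to the cone of positive polynomials has more than $2^{\mu_{\lfloor d/6\rfloor-2}}$ open cells. Every cylindrical decomposition on whose open cells the discriminant has constant sign has more than $2^{\mu_{d/2-2}}$ open cells.*

*Proof.* Repeat Section IV-F with $\Phi$ the identity, and multiply (8) by $(1+x^2)^{d/2-m}$. Near this polynomial, positivity on $\mathbb R$ is equivalent to $G_1,\dots,G_m>0$. For the second claim, the discriminant vanishes wherever some $G_a=0$, so it can serve as $\Pi$. ∎

## VI. Related Work

The active corner method was introduced in [1], and work on its formalization in PVS appears in [9]. It automates a step that was done by hand in the verification of ACAS X [10]. The candidate count in Section II-B restates its principle for polynomial trajectories.

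Davenport and Heintz [3] and Weispfenning [4] proved that real quantifier elimination is doubly exponential, using many quantifier alternations. The closest earlier result is by Brown and Davenport [5]. They gave families of polynomials for which every variable order produces doubly exponentially many cells. From this they deduced a gap between CAD and the algorithms that are singly exponential for bounded alternation (see [11]).

We owe the general plan of repeated squaring to these papers. The basic construction in [5] spends three variables on each squaring, while Theorem 2 spends one, after a constant overhead. Theorem 1(a) concerns a prescribed set with a one-quantifier definition, allows all linear changes of coordinates, and does not assume sign invariance. We know of no earlier doubly exponential cell bound for collision avoidance or for the cone of positive univariate polynomials.

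Minimal decompositions adapted to a set are studied by Michel, Mathonet and Zénaïdi [12]. Structural methods for choosing an elimination order include the treewidth approach of [13]; our bounds hold whichever order is chosen. Successive projections of a polytope along a flag underlie the iterated fiber polytopes of Billera and Sturmfels [14]. Products of reciprocal differences such as $\rho_\omega$ are familiar from the study of type A root arrangements, for example in [15]. We proved the independence statement that we need directly.

Our lower bounds do not apply to non-cylindrical methods, such as virtual substitution [16] or the elimination algorithms based on critical points in [11].

## VII. Conclusion and Future Work

On symbolic polynomial trajectories, the active corner test handles at most $nd$ candidates. Smooth cylindrical decomposition needs $n^{\Theta(2^d)}$ cells in the worst case, for $d\ge4$ and $n\ge3d^2$. The difference arises because the geometric test can keep the kinks of a maximum, while a smooth decomposition must cut along them.

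For a rectangle, we have not determined the sharp constant in the second exponent. Theorem 1(a) gives $d/6-O(\log d)$, and the count in Section IV-G gives $d+O(\log\log d)$. It would also be useful to know the corresponding bounds for splines of fixed degree with many symbolic pieces.
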